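\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bze}{\boldsymbol{\zeta}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\bDe}{\boldsymbol{\Delta}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\sinc}{\operatorname{sinc}}
\allowdisplaybreaks
\begin{document}

\title{Folding the beamspace shift: A sharp 3.92\,dB threshold for CFO-robust sampling trajectories}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Millimeter wave radios often align their beams before the carrier frequency offset (CFO) is known. With circulant training on a planar array, the offset moves and weakens the beamspace peak, by amounts that depend on the order in which the virtual antennas are sampled. For row sampling and for the Swift-Link trajectories, the shift is proportional to the number $L$ of cycles through which the CFO can turn during training. This paper asks how much of the peak must be given up to do better, and shows that the answer is 3.92\,dB. If the peak may fall to $2/\pi$ of its ideal height, a shift of order $\sqrt{L}$ is achievable and optimal, even with heavy undersampling. Above $2/\pi$, the peak of every trajectory with low sidelobes is forced to drift linearly. Over all orderings of an $N\times N$ array, the smallest worst-case shift at peak height $\gamma$ is $\sqrt{L}+L\max\{\gamma-2/\pi,0\}$ bins, up to absolute constant factors, for $1\le L\le N/2$ and $1/2\le\gamma\le1$.
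\end{abstract}

\begin{IEEEkeywords}
Beam alignment, carrier frequency offset, sampling trajectory, planar array, converse bounds, mm-wave.
\end{IEEEkeywords}

\section{Introduction}
A millimeter wave (mmWave) phased array with one radio-frequency chain measures its channel one projection at a time. Any carrier frequency offset (CFO) rotates these measurements by a phase that grows with time. Because time and position on the array are coupled by the training sequence, a receiver can mistake this rotation for a change in direction.

Myers, Mezghani and Heath \cite{swift} gave this effect a geometric form. They showed that circulant shifts of a Zadoff-Chu sequence let a planar array read the entries of a virtual channel matrix in any order, called a trajectory. They asked two things of a trajectory: the spectrum of its phase errors should be concentrated, and it should lie close to the origin. They noted that finding the best one is an optimization over permutations, and proposed the Swift-Link trajectories as a sub-optimal solution. These keep the spectrum perfectly concentrated and shift it in proportion to the CFO. Whether concentration can be exchanged for proximity was not studied.

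Other work treats the offset differently. It is estimated jointly with the channel in \cite{onebit}, and it is avoided by discarding phase in \cite{agile}. Switching orders for channel sounders are optimized in \cite{wang} to separate Doppler from direction. The chirp pilots of \cite{actf} incur a shift proportional to the offset, which a second block removes. To our knowledge, there is no lower bound on the shift that holds for all trajectories and grows with the CFO.

Two ingredients of this paper come from optics. A raster of delays maps frequency to a two-dimensional raster of directions. This is the folded spectrum \cite{sitter}, which is used in wavelength-steered arrays \cite{acoleyen,dostart}, and our strip trajectories apply the same principle to beam training. The constant $2/\pi$ is also the classical amplitude limit for splitting a beam in two with a phase-only element, an instance of the bound in \cite{wyrowski}. That limit concerns a single frequency and does not determine how a beam can move over a band. Our converse is closer in spirit to the Beurling--Helson theorem \cite{bh} and its recent sharp form \cite{ohrysko}, which deduce linearity of a phase from small $\ell_1$ norms of the spectra of its multiples. Here only one large spectral value is assumed for each multiple.

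In this paper, we determine the exchange between concentration and proximity. Let $L$ be the largest number of cycles through which the CFO turns during training, and call the normalized height of the peak the gain. Our contributions are the following.
\begin{itemize}
\item We construct trajectories with gain $2/\pi$ and a shift of order $\sqrt L$ bins. A randomized version attains gain $2/\pi-o(1)$ and shift $(1+o(1))\sqrt{L/2}$. At equal training length, this is the square root of the shift of Swift-Link's p-trajectory. Asymptotically, no trajectory with this gain does better by more than a factor $\pi/2$.
\item We prove that the loss of $20\log_{10}(\pi/2)\approx3.92$\,dB cannot be reduced. If a trajectory with low sidelobes has gain above $2/\pi$, then its peak follows a straight line, and the shift is of order $L$ until it reaches a fixed fraction of the beamspace. This is our main technical result.
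\item We solve the optimization over permutations up to absolute constants, uniformly for gains in $[1/2,1]$. The optimal shift at gain $\gamma$ has order $\sqrt L+(\gamma-2/\pi)_+L$.
\end{itemize}

\textbf{Notation}: We write $\cI_N=\{0,\dots,N-1\}$, $x_+=\max\{x,0\}$, $e(x)=\exp(\mathrm{j}2\pi x)$ and $\sinc x=\sin(\pi x)/(\pi x)$. The norm $\|\cdot\|$ is the maximum norm, and balls are closed balls in this norm. Constants implied by $\cO(\cdot)$ are absolute. The array factor
\[
A_m(x)=\Bigl|\frac1m\sum_{i\in\cI_m}e(ix)\Bigr|=\Bigl|\frac{\sin\pi mx}{m\sin\pi x}\Bigr|
\]
satisfies
\begin{equation}
|\sinc(mx)|\le A_m(x)\le\frac{1}{2m|x|},\qquad |x|\le\tfrac12 .
\label{eq:af}
\end{equation}

\section{System model and figures of merit}
In this section, we recall the model of \cite{swift} and attach a number to each of its two design goals.

\subsection{System model}
The transmitter has an $N\times N$ planar array with $N\ge2$. A trajectory of length $M$ is a sequence $\Omega=(\bx_n)_{n\in\cI_M}$ of points in $\cI_N\times\cI_N$. It is \emph{full-sampling} if it visits each point exactly once. In slot $n$, the array applies Zadoff-Chu sequences that are circulantly shifted by the two coordinates of $\bx_n$. The receiver observes \cite{swift}
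\[
y[n]=\exp(\mathrm{j}\epsilon n)\,\mathbf{G}(\bx_n)+v[n],
\]
where $\epsilon$ is the CFO per slot and $v[n]$ is noise. The virtual channel is $\mathbf{G}(\bx)=\sum_k\alpha_k e(\bnu_k\cdot\bx/N)$, where the $\bnu_k$ are the occupied beamspace bins.

A receiver that ignores the CFO correlates $y[n]$ with $e(\bnu\cdot\bx_n/N)$ and looks for a peak in $\bnu\in\mathbb{R}^2$. Put $s=M\epsilon/2\pi$. After division by $M$, the contribution of component $k$ has magnitude $|\alpha_k\Phi(s,\bnu-\bnu_k)|$, where
\begin{equation}
\Phi(s,\bxi)=\frac1M\sum_{n\in\cI_M}e(st_n-\bxi\cdot\mathbf{u}_n),
\label{eq:phi}
\end{equation}
$t_n=(n-\frac{M-1}2)/M$ and $\mathbf{u}_n=(\bx_n-\frac{N-1}2(1,1))/N$. For full sampling, $|\Phi(s,\cdot)|$ is the normalized magnitude spectrum of the phase error matrix $\mathbf{P}_\epsilon$ of \cite{swift}. The function $|\Phi|$ has period $M$ in $s$ and period $N$ in each coordinate of $\bxi$. Since $|t_n|,\|\mathbf{u}_n\|\le1/2$,
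\begin{equation}
|\Phi(s,\bxi)-\Phi(s',\bxi')|\le\pi|s-s'|+2\pi\|\bxi-\bxi'\|.
\label{eq:lip}
\end{equation}

\subsection{Gain and shift}
The designer knows a bound $|\epsilon|\le\epsilon_0\le\pi$, or equivalently $|s|\le L=M\epsilon_0/2\pi$. A \emph{peak} at $s$ is a maximizer of $|\Phi(s,\cdot)|$ in $[-N/2,N/2]^2$. We define the gain and the shift as
\begin{align*}
g(\Omega)&=\min_{|s|\le L}\ \max_{\bxi}|\Phi(s,\bxi)|,\\
D(\Omega)&=\sup\{\|\bxi\|:\bxi\text{ is a peak at some }|s|\le L\}.
\end{align*}
The gain measures concentration. The shift measures proximity: it is the worst pointing error, in bins, for a noiseless channel with one component.

Row sampling has $n=Nr+c$ at $\bx_n=(r,c)$. Its peak is at $(s,s/N)$, so $g=1$ and $D=L$ for $L\le N/2$. The p-trajectory of \cite{swift} has $n=r+c$ and $M=2N-1$. It has $g=1$ and a peak at $(sN/M)(1,1)$, so $D\ge L/2$.

\section{Breaking the linear barrier: Strip trajectories}
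In both examples, the peak runs along a line as the CFO grows. In this section, we fold that line into a square.

\subsection{Strip sampling}
Let $N=mq$, and divide the array into $m$ strips of $q$ consecutive rows. The \emph{strip trajectory} visits the strips in order and scans each strip column by column. Thus, for $\ell\in\cI_m$, $i\in\cI_q$ and $c\in\cI_N$, the point $(\ell q+i,c)$ is read in slot $n=\ell qN+cq+i$.

\begin{theorem}\label{th:strip}
The strip trajectory satisfies
\[
g\ge\frac2\pi,\qquad D\le\max\Bigl\{\frac m2+\frac LN,\ \frac Lm\Bigr\}.
\]
\end{theorem}
\begin{proof}
The sums over $\ell$, $i$ and $c$ in \eqref{eq:phi} separate, and give
\[
|\Phi|=A_m\Bigl(\frac{s-\xi_1}{m}\Bigr)A_q\Bigl(\frac{s/N-\xi_1}{N}\Bigr)A_N\Bigl(\frac{s/m-\xi_2}{N}\Bigr).
\]
Take $\xi_2=s/m$, and take $\xi_1\in s+m\mathbb{Z}$ within $m/2$ of $s/N$. The outer factors equal one. The middle factor is at least $\sinc(1/2)=2/\pi$ by \eqref{eq:af}.

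Every peak has $\xi_2\equiv s/m$ modulo $N$. Adding a multiple of $m$ to $\xi_1$ changes neither the first factor nor the modulus of the numerator of the second. A peak must therefore minimize the modulus of the denominator over these translates. Hence $\xi_1$ is within $m/2$ of $s/N$ modulo $N$.
\end{proof}

If $N$ is a power of two and $1\le L\le N/2$, we can choose $m\in[\sqrt L,2\sqrt L]$ and obtain $D\le\sqrt L+1/2$. In radians, the shift falls from $N\epsilon_0$ for row sampling to at most $\sqrt{2\pi\epsilon_0}+\pi/N$. It no longer grows with the array.

\subsection{Undersampling the strips}
We now allow the length $M$ to be chosen freely. Put $m=\lceil\sqrt{2L}\,\rceil$ and $q=\lfloor N/m\rfloor$. For each slot $n$, draw $\tau_n$ uniformly from $[n/M,(n+1)/M)$ and $i_n$ uniformly from $\cI_q$, all independently. Write $\lfloor mN\tau_n\rfloor=N\ell_n+c_n$ with $c_n\in\cI_N$. The \emph{random strip trajectory} is $\bx_n=(\ell_nq+i_n,c_n)$.

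\begin{theorem}\label{th:random}
Let $L\to\infty$ with $L=o(M)$, $L=o(N^2)$ and $\log N=o(M)$. With probability tending to one, the random strip trajectory satisfies
\[
g\ge\frac2\pi-o(1),\qquad D\le(1+o(1))\sqrt{L/2},
\]
and, for all $0<\|\bxi\|\le N/2$,
\begin{equation}
|\Phi(0,\bxi)|\le\frac1{\|\bxi\|}+\cO\Bigl(\sqrt{\log(MN)/M}\Bigr).
\label{eq:side}
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~A.
\end{proof}

For $M=2N-1$ and $L=o(N)$, the shift $L/2$ of the p-trajectory is replaced by its square root. The construction also covers $M\ll N$ and $M>4N-2$, the latter being beyond the lengths available in \cite{swift}. By \eqref{eq:side}, the improvement does not rely on grating lobes in the sampling pattern.

\subsection{Can any trajectory beat the square root?}
Different offsets produce nearly orthogonal phase ramps, and a small region of the beamspace cannot correlate with all of them. This gives a bound that holds without any assumption on the trajectory.

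\begin{theorem}\label{th:area}
For every trajectory and $1\le L\le M/2$,
\[
2Lg^2\le\bigl(1+\sqrt{2D}\bigr)^4\qquad\text{and}\qquad D\ge g/2\pi .
\]
\end{theorem}
\begin{proof}
See Appendix~B.
\end{proof}

At any fixed gain $g>0$, it follows that $D\ge(g-o(1))\sqrt{L/2}$. The shift in Theorem~\ref{th:random} is thus within a factor $\pi/2+o(1)$ of the best possible at its gain.

\section{The price of folding: A threshold at $2/\pi$}
Theorem~\ref{th:area} leaves room for a square-root shift at a gain close to one. In this section, we rule this out for every gain above $2/\pi$.

\subsection{Strong peaks move in straight lines}
For $\rho\ge1$ and $\mu>0$, we call a trajectory \emph{$(\rho,\mu)$-resolving} if
\[
|\Phi(0,\bxi)|\le\mu\quad\text{whenever}\quad\rho<\|\bxi\|\le N/2 .
\]
This is the usual coherence requirement at zero CFO, imposed only on directions more than $\rho$ bins apart. By \eqref{eq:af}, every full-sampling trajectory is $(1/(2\mu),\mu)$-resolving for each $\mu\le1/2$. By \eqref{eq:side}, the trajectories of Theorem~\ref{th:random} are eventually $(2/\mu,\mu)$-resolving for each fixed $\mu\le1/2$.

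\begin{theorem}\label{th:rigid}
There are absolute constants $\mu_0,\kappa,C>0$ such that the following holds for every $(\rho,\mu)$-resolving trajectory with $\mu\le\mu_0$.
\begin{enumerate}
\item[(a)] Let $\bxi:[0,L]\to\mathbb{R}^2$ be any function such that $\|\bxi(s)\|\le\mu N/4$ and $|\Phi(s,\bxi(s))|\ge2/\pi+2\mu$ for all $s$. Then there is a vector $\mathbf{a}$ with
\[
\|\bxi(s)-s\mathbf{a}\|\le C\rho\quad\text{for all }s\in[0,L].
\]
\item[(b)] If $1\le L\le M/2$ and $g\ge2/\pi+2\mu$, then
\[
D\ge\min\{\kappa L/\rho,\ \mu N/4\}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~C.
\end{proof}

The error in (a) does not depend on $L$, $M$ or $N$. Together, Theorems~\ref{th:random} and~\ref{th:rigid} place the transition at $2/\pi$, as $\mu$ can be taken arbitrarily small.

The peak of a strip trajectory stays near the origin by jumping back after every $m$ bins. At a jump, two distant peaks coexist, and the beam-splitting bound limits their height to about $2/\pi$. This observation alone does not prove the theorem, because a peak could also fill a square without jumping, along a spiral or a serpentine path. Most of the proof is spent excluding such paths. We show that for each $h$, the increment $\bxi(s+h)-\bxi(s)$ takes only a bounded number of well-separated values. A peak that cannot jump must then have nearly constant increments.

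\subsection{The best full-sampling trajectory}
Let $D^\star(\gamma)$ be the smallest shift among all full-sampling trajectories with $g\ge\gamma$. The next result determines it on both sides of the threshold and in the transition between them.

\begin{theorem}\label{th:main}
There are absolute constants $C_1,C_2>0$ such that, for all $1\le L\le N/2$ and $1/2\le\gamma\le1$,
\[
C_1\le\frac{D^\star(\gamma)}{\sqrt L+(\gamma-2/\pi)_+L}\le C_2 .
\]
\end{theorem}
\begin{proof}
See Appendix~D.
\end{proof}

The range $L\le N/2$ is the one in which the shift of row sampling does not wrap around. A shift of order $\sqrt L$ is possible exactly when $\gamma\le2/\pi+\cO(L^{-1/2})$. Above $2/\pi$, the upper bound uses a modified strip trajectory. It narrows the two outer strips, and restores equal scanning times by passing rows between strips of the same parity. With $m$ strips, this raises the gain by an amount of order $1/m$.

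\section{Strip sampling in numbers}
Table~\ref{tab} evaluates Theorem~\ref{th:strip} at $\epsilon_0=\pi/N$, where row sampling moves the peak halfway around the beamspace. The entries are computed from the formulas and involve no simulation.

\begin{table}[h]
\centering
\caption{Worst-case shift in bins for full sampling with $L=N/2$}
\label{tab}
\begin{tabular}{ccccc}
\toprule
$N$ & $\epsilon_0$ (rad) & Row sampling & $m$ & Strip sampling\\
\midrule
32 & 0.098 & 16 & 4 & $\le4$\\
64 & 0.049 & 32 & 8 & $\le4.5$\\
256 & 0.012 & 128 & 16 & $\le8.5$\\
\bottomrule
\end{tabular}
\end{table}

The 3.92\,dB is lost from the training peak, and the missing energy appears in replicas that make the estimated beamspace less sparse. Folding reduces the pointing error, and hence the width of a broadened beam that must cover it. It does not reduce the order of the number of candidate bins. By Lemma~\ref{lem:area}, at least $Lg^2/8$ unit squares are needed to cover the peaks of any trajectory.

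\section{Conclusions and future work}
We have determined how the concentration of the CFO-distorted beamspace trades against its shift. A planar array can reduce the shift from order $L$ to order $\sqrt L$, and the cost of doing so is 3.92\,dB. With any smaller fixed loss, row sampling is already order-optimal among full-sampling trajectories.

The leading constant at $\gamma=2/\pi$ remains open within the factor $\pi/2$. The constants in Theorems~\ref{th:rigid} and~\ref{th:main} rest on a compactness argument and are not explicit, so these converses describe scaling and do not give numbers for small arrays. The behavior of strip sampling with noise and many paths has not been studied here. Neither has the case of planar arrays at both ends, where a four-dimensional beamspace may have further thresholds.

\section*{Appendix~A: Proof of Theorem \ref{th:random}}
If $n$ is uniform on $\cI_M$, then $\tau_n$ is uniform on $[0,1)$, and $(\ell_n,i_n,c_n)$ is uniform on $\cI_m\times\cI_q\times\cI_N$. Also, $n/M$ differs from $\ell_n/m+c_n/(mN)$ by at most $1/M+1/(mN)$. For $|s|\le L$, the modulus of the mean of $\Phi(s,\bxi)$ is therefore within $2\pi|s|(1/M+1/(mN))=o(1)$ of
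\[
\Psi(s,\bxi)=A_m\Bigl(\frac sm-\frac{q\xi_1}N\Bigr)A_q\Bigl(\frac{\xi_1}N\Bigr)A_N\Bigl(\frac{s/m-\xi_2}N\Bigr).
\]

The $M$ terms of $\Phi$ are independent and unimodular. By Hoeffding's inequality \cite{hoeffding}, applied to real and imaginary parts, $\Phi(s,\bxi)$ deviates from its mean by more than $x$ with probability at most $4\exp(-Mx^2/4)$. Take a grid of spacing $1/M$ in $[-M/2,M/2]\times[-N/2,N/2]^2$, which has $\cO(M^4N^2)$ points. A union bound and \eqref{eq:lip} show that, with probability tending to one, the deviation is $\cO(\sqrt{\log(MN)/M})=o(1)$ everywhere. We work on this event.

We have $\Psi(0,\bxi)=A_{mq}(\xi_1/N)A_N(\xi_2/N)$ and $mq\ge N/2$, so \eqref{eq:side} follows from \eqref{eq:af}. Next, put $y=q\xi_1/N$. Choosing $\xi_2=s/m$ and $y\in s/m+\mathbb{Z}$ with $|y|\le1/2$ gives $\Psi\ge2/\pi$. This proves the bound on $g$.

At any peak, each factor of $\Psi$ is at least $2/\pi-o(1)$. By \eqref{eq:af}, the third factor gives $|\xi_2|\le L/m+1$, and the second gives $|y|\le1$. Since $q\to\infty$, we have $A_q(y/q)\to\sinc y$ uniformly for $|y|\le1$. As $\sinc$ is strictly decreasing on $[0,1]$, it follows that $|y|\le1/2+o(1)$. Thus $|\xi_1|\le(1/2+o(1))m$. Both bounds equal $(1+o(1))\sqrt{L/2}$. \qed

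\section*{Appendix~B: Proof of Theorem \ref{th:area}}
We use Selberg's majorant \cite{vaaler}. For a closed interval of length $b$ and any $\beta>0$, there is a continuous $W\ge0$ that is at least one on the interval, decays like $x^{-2}$, has integral $b+1/\beta$, and has Fourier transform supported in $[-\beta,\beta]$.

\begin{lemma}\label{lem:area}
For every trajectory and every closed axis-parallel square $Q$ of side $b>0$,
\[
\int_{-M/2}^{M/2}\max_{\bxi\in Q}|\Phi(s,\bxi)|^2\,ds\le(1+\sqrt b)^4 .
\]
\end{lemma}
\begin{proof}
Let $W_1,W_2$ be majorants for the sides of $Q$, and put $H_s(\bxi)=W_1(\xi_1)W_2(\xi_2)|\Phi(s,\bxi)|^2$. The Fourier transform of $H_s$ vanishes outside $(-1-\beta,1+\beta)^2$. By Poisson summation, the sum of $H_s$ over any translate of $(1+\beta)^{-1}\mathbb{Z}^2$ equals $(1+\beta)^2\int H_s$. As $H_s\ge0$, we get $\max_Q|\Phi(s,\cdot)|^2\le(1+\beta)^2\int H_s$.

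Parseval's identity gives $\int_{-M/2}^{M/2}|\Phi(s,\bxi)|^2ds=1$ for every $\bxi$. Integrating in $s$ yields the bound $(1+\beta)^2(b+1/\beta)^2$. We take $\beta=b^{-1/2}$.
\end{proof}

Since $M\ge2$, we have $\Phi(1,\mathbf{0})=0$. Applying \eqref{eq:lip} to a peak at $s=1$ gives $g\le2\pi D$. In particular $D>0$, because $g>0$ unless both claims are trivial. Lemma~\ref{lem:area} with $Q=[-D,D]^2$ gives the other claim. \qed

\section*{Appendix~C: Proof of Theorem \ref{th:rigid}}
We regard $n$ as uniform on $\cI_M$. For $\bp=(s,\bxi)$, let $\chi_{\bp}=e(st_n-\bxi\cdot\mathbf{u}_n)$. Then $\Phi(\bp)=\E\chi_{\bp}$ and $\chi_{\bp+\bp'}=\chi_{\bp}\chi_{\bp'}$. Let $\tilde\chi_{\bp}$ be $\chi_{\bp}$ multiplied by a unimodular constant, chosen so that $\E\tilde\chi_{\bp}=|\Phi(\bp)|$. For $|a|=|b|=1$, the Fourier series of $|\cos|$ gives
\begin{equation}
|a+b|=\frac4\pi+\frac4\pi\sum_{k\ge1}\frac{2(-1)^{k+1}}{4k^2-1}\operatorname{Re}\,(a\bar b)^k .
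\label{eq:series}
\end{equation}
The weights satisfy $\sum_{k>k_0}2/(4k^2-1)=1/(2k_0+1)$ for $k_0\ge0$. We first describe near-equality in the beam-splitting bound.

\begin{lemma}\label{lem:compact}
There is an integer $K\ge4$ with the following property. Let $a,b$ be unimodular random variables with $\E\operatorname{Re}a\ge2/\pi$ and $\E\operatorname{Re}b\ge2/\pi$. If $|\E(a\bar b)^k|<1/K$ for $1\le k\le K$, then $\E|ab-1|\le1/4$.
\end{lemma}
\begin{proof}
Suppose there is a counterexample for every $K\ge4$. Their joint laws on the torus have a weakly convergent subsequence. In the limit, $\E\operatorname{Re}(a+b)\ge4/\pi$ and $\E|ab-1|\ge1/4$. All moments $\E(a\bar b)^k$ with $k\ge1$ vanish, so $a\bar b$ is uniform on the circle. Hence $a+b\ne0$ almost surely, and $\E|a+b|=4/\pi$ by \eqref{eq:series}. It follows that $a+b$ is almost surely real and positive. The identity $a+b=ab\,\overline{(a+b)}$ now gives $ab=1$, a contradiction.
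\end{proof}

Fix this $K$ and set $\mu_0=1/(2K^2)$. Let $\bxi(\cdot)$ be as in part (a). We next show that it has no long jumps.

\begin{lemma}\label{lem:jump}
If $|s-s'|\le\mu/\pi$, then $\|\bxi(s)-\bxi(s')\|\le\rho$.
\end{lemma}
\begin{proof}
Let $a=\tilde\chi_{(s,\bxi(s))}$ and $b=\tilde\chi_{(s,\bxi(s'))}$. By \eqref{eq:lip}, $\E(a+b)\ge4/\pi+3\mu$. Suppose that $\bze=\bxi(s)-\bxi(s')$ has norm above $\rho$. For $1\le k\le k_0=\lfloor1/\mu\rfloor$, we have $\rho<\|k\bze\|\le N/2$, and so $|\E(a\bar b)^k|=|\Phi(0,k\bze)|\le\mu$. The weights with $k>k_0$ sum to at most $\mu$. Then \eqref{eq:series} gives $\E|a+b|\le(4/\pi)(1+2\mu)<4/\pi+3\mu$, a contradiction.
\end{proof}

Define a closed set $\cS\subset\mathbb{R}^3$ and its truncated fibers by
\begin{align*}
\cS&=\{\bp:|\Phi(k\bp)|\ge1/K\text{ for some }k\in\{1,\dots,K\}\},\\
\cS_t&=\{\bze:(t,\bze)\in\cS,\ \|\bze\|\le3\mu N/4\}.
\end{align*}

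\begin{lemma}\label{lem:fiber}
Each $\cS_t$ is covered by $2K^3$ balls of radius $\rho$.
\end{lemma}
\begin{proof}
Fix $k\le K$. Let $\bze_1,\dots,\bze_P\in\cS_t$ be pairwise more than $\rho$ apart, with $|\Phi(kt,k\bze_i)|\ge1/K$. Put $a_i=\tilde\chi_{(kt,k\bze_i)}$. For $i\ne l$, we have $\rho<\|k(\bze_i-\bze_l)\|\le3K\mu N/2\le N/2$, so $|\E a_i\bar a_l|\le\mu$. Therefore
\[
\frac{P^2}{K^2}\le\E\Bigl|\sum_ia_i\Bigr|^2\le P+\frac{P^2}{2K^2},
\]
and $P\le2K^2$. The balls around a maximal such family cover all points of $\cS_t$ that qualify through this $k$. There are $K$ choices of $k$.
\end{proof}

The next lemma is the main step. It uses a counting device familiar from Ruzsa's sumset inequalities \cite[Ch.~2]{taovu}: if each difference has many representations in a small set, then there are few differences.

\begin{lemma}\label{lem:incr}
Fix $h\in[0,L]$, and let $\bDe(s)=\bxi(s+h)-\bxi(s)$ for $0\le s\le L-h$. At most $48K^6$ values of $\bDe$ can be pairwise more than $4\rho$ apart.
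\end{lemma}
\begin{proof}
Fix $s$, and put $\bp=(s,\bxi(s))$ and $\bp'=(s+h,\bxi(s+h))$. For $\tau\in[0,L]$, put $\mathbf{w}=(\tau,\bxi(\tau))$. We claim that
\begin{equation}
\bp+\bz\in\cS\quad\text{and}\quad\bp'+\bz\in\cS
\label{eq:translate}
\end{equation}
for some $\bz\in\{-\mathbf{w},\ \bp+\mathbf{w},\ \bp'+\mathbf{w}\}$.

If $\bp-\mathbf{w}$ and $\bp'-\mathbf{w}$ both lie in $\cS$, take $\bz=-\mathbf{w}$. If $\bp-\mathbf{w}\notin\cS$, then Lemma~\ref{lem:compact} applies to $a=\tilde\chi_{\bp}$ and $b=\tilde\chi_{\mathbf{w}}$. With $\bz=\bp+\mathbf{w}$ and $\mathbf{y}\in\{\bp,\bp'\}$, it gives
\[
|\Phi(\mathbf{y}+\bz)|=|\E[\chi_{\mathbf{y}}ab]|\ge\frac2\pi-\frac14>\frac1K .
\]
If $\bp'-\mathbf{w}\notin\cS$, the same argument works with $\bz=\bp'+\mathbf{w}$. This proves \eqref{eq:translate}.

The spatial parts of the two points in \eqref{eq:translate} have norm at most $3\mu N/4$ and differ by $\bDe(s)$. Hence the compact set
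\[
E(s)=\{t\in[-L,3L]:\bDe(s)\in\cS_{t+h}-\cS_t\}
\]
contains one of $s-\tau$, $2s+\tau$ and $2s+h+\tau$, for every $\tau\in[0,L]$. Three isometric copies of $E(s)$ thus cover $[0,L]$, and its measure is at least $L/3$.

Now let $\bDe(s_1),\dots,\bDe(s_P)$ be pairwise more than $4\rho$ apart. By Lemma~\ref{lem:fiber}, each difference set $\cS_{t+h}-\cS_t$ is covered by $4K^6$ balls of radius $2\rho$. So each $t$ lies in at most $4K^6$ of the sets $E(s_i)$. Integration over $[-L,3L]$ gives $PL/3\le16K^6L$.
\end{proof}

\emph{Proof of part (a).} Fix $h$, and put $B=288K^6\rho$. Suppose that $\|\bDe(s)-\bDe(0)\|\ge B$ for some $s$. Walk from $0$ to $s$ in steps of length at most $\mu/\pi$. By Lemma~\ref{lem:jump}, each step changes $\bDe$ by at most $2\rho$. The distance from $\bDe(0)$ therefore visits $[6i\rho,6i\rho+2\rho)$ for every $i=0,\dots,48K^6$. This contradicts Lemma~\ref{lem:incr}.

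Let $\mathbf{a}=(\bxi(L)-\bxi(0))/L$ and $\mathbf{f}(s)=\bxi(s)-\bxi(0)-s\mathbf{a}$. We have shown that
\[
\|\mathbf{f}(s+h)-\mathbf{f}(s)-\mathbf{f}(h)\|\le B
\]
whenever $s,h\ge0$ and $s+h\le L$. We finish with the doubling argument of Hyers \cite{hyers}. Let $F=\sup\|\mathbf{f}\|$, which is finite. For $s\le L/2$, the choice $h=s$ gives $\|\mathbf{f}(s)\|\le(F+B)/2$. For $s\ge L/2$, the choice $h=L-s$ and $\mathbf{f}(L)=\mathbf{0}$ give $\|\mathbf{f}(s)\|\le(F+B)/2+B$. Hence $F\le3B$. The resolving property gives $\|\bxi(0)\|\le\rho$, so (a) holds with $C=865K^6$.

\emph{Proof of part (b).} Suppose $D\le\mu N/4$, and choose a peak $\bxi(s)$ for each $s\in[0,L]$. By (a), these peaks lie in $[-D,D]^2$ and within $C\rho$ of a line. After exchanging the axes if necessary, they satisfy $|\xi_2-\lambda\xi_1|\le2C\rho$ for some $|\lambda|\le1$. They are therefore covered by $(2D+1)(4C\rho+2)$ unit squares. Summing Lemma~\ref{lem:area} over these squares gives
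\[
(2/\pi)^2L\le16(2D+1)(4C\rho+2).
\]
We have $\rho\ge1$, and $D\ge1/\pi^2$ by Theorem~\ref{th:area}. The right side is thus $\cO(D\rho)$, which proves (b). \qed

\section*{Appendix~D: Proof of Theorem \ref{th:main}}
Put $\delta=(\gamma-2/\pi)_+$. For the lower bound, consider a full-sampling trajectory with $g\ge\gamma\ge1/2$. Theorem~\ref{th:area} gives $D\ge1/(4\pi)$ and $L/2\le(1+\sqrt{2D})^4$, so $\sqrt L=\cO(D)$. If $\delta>0$, apply Theorem~\ref{th:rigid}(b) with $\mu=\mu_0\delta$ and $\rho=1/(2\mu)$. It gives $D\ge\min\{2\kappa\mu L,\mu N/4\}$, and so $\delta L=\cO(D)$ because $L\le N/2$.

For the upper bound, we first design the modified strips on an interval. Let $w=1/8$, let $m\ge2$ be even, and let $V=[w/2,m-w/2)$.

\begin{lemma}\label{lem:label}
There is a right-continuous step function $J:V\to\cI_m$ with at most $3m$ jumps that takes each value on a set of length $(m-w)/m$, and such that for all $|\theta|\le1/2$,
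\[
\frac1{m-w}\Bigl|\int_Ve\bigl(\theta(J(v)-v)\bigr)dv\Bigr|\ge\frac2\pi+\frac1{20m}.
\]
\end{lemma}
\begin{proof}
Start with $J(v)=\lfloor v\rfloor$, and put $\lambda_i=(m/2-i)w/m$. For $1\le i<m/2$, lower $J$ by $2$ on the centered subinterval of $[2i,2i+1)$ of length $\lambda_i$. Raise $J$ by $2$ on the centered subinterval of $[m-1-2i,m-2i)$ of the same length. The value $0$ now occupies length $1-w/2+\lambda_1$, and the value $2i$ occupies length $1-\lambda_i+\lambda_{i+1}$. Both equal $1-w/m$. The odd values follow by symmetry. There are at most $3m$ jumps, and the total modified length is $w(m-2)/4$.

Put $\eta=1/2-|\theta|$. We bound
\[
I=\int_V\cos\bigl(2\pi\theta(J(v)+\tfrac12-v)\bigr)dv
\]
from below. With $\lfloor v\rfloor$ in place of $J$ and $[0,m)$ in place of $V$, the integral is $m\sinc\theta$. By concavity of $\sinc$ on $[0,1/2]$, this is at least $2m/\pi+2(1-2/\pi)m\eta$.

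The two removed ends have total length $w$. On them, the integrand is at most $\cos(\pi|\theta|(1-w))\le\pi\eta+\pi w/2$. On a centered subinterval, changing $J$ by $\pm2$ multiplies the integral by $\cos4\pi\theta$. The loss per unit length is at most $2\sin^2(2\pi\eta)\le4\pi\eta$. Altogether,
\[
I\ge\frac{2m}\pi+\Bigl[2\Bigl(1-\frac2\pi\Bigr)m-\pi w(m-1)\Bigr]\eta-\frac{\pi w^2}2 .
\]
The bracket is positive, and $2w/\pi-\pi w^2/2>1/20$. Hence $I\ge(2/\pi)(m-w)+1/20$, which proves the lemma.
\end{proof}

\begin{lemma}\label{lem:super}
There are absolute constants $m_0\ge2$ and $C_0\ge1$ such that, for every even $m\ge m_0$, $N\ge C_0m^2$ and $L\le N/2$, some full-sampling trajectory has
\[
g\ge\frac2\pi+\frac1{40m},\qquad D\le7m+\frac Lm .
\]
\end{lemma}
\begin{proof}
Let $q=\lfloor N/m\rfloor$, $N'=mq$ and $v_r=w/2+(m-w)r/N'$. If $J$ is constant on $[v_r,v_{r+1})$, give row $r\in\cI_{N'}$ that value as its label $J_r$. Each label is used at most $q$ times, and at most $3m$ rows of $\cI_{N'}$ remain. Label these so that every label is used exactly $q$ times. A change $J_r\ne J_{r+1}$ requires a jump of $J$ in $(v_r,v_{r+2})$. The sequence $(J_r)$ therefore has at most $7m$ constant runs.

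The trajectory visits the label classes in order, and scans each class column by column. It reads the $q$ rows of the class downward in even columns and upward in odd columns. The last $N-N'<m$ rows are read at the end. For $r<N'$, the slot of $(r,c)$ is then
\[
n=J_rqN+cq+\tfrac{q-1}2+(-1)^cb_r,\qquad|b_r|\le q/2 .
\]
Let $|s|\le L$, $\sigma=sq/N$ and $\beta_r=2\pi sb_r/N^2$. Then $|\sigma|\le L/m$ and $|\beta_r|\le\pi/(2m)$. Up to an error $\cO(m/N)$, $|\Phi(s,\bxi)|$ is the modulus of
\begin{multline}
\frac1{N^2}\sum_{r<N'}e\Bigl(\sigma J_r-\frac{\xi_1r}N\Bigr)\\
\times\sum_{c<N}e\Bigl(\frac{(\sigma-\xi_2)c}N\Bigr)\exp\bigl(\mathrm{j}(-1)^c\beta_r\bigr).
\label{eq:double}
\end{multline}

Choose $\theta\in\sigma+\mathbb{Z}$ with $|\theta|\le1/2$. Set $\xi_1=\theta(m-w)N/N'$ and $\xi_2=\sigma$. The inner sum is $N\cos\beta_r+\cO(1)=N(1+\cO(m^{-2}))$. The outer terms equal $e(\theta(J_r-v_r))$ times a constant phase. Their average differs from the normalized integral in Lemma~\ref{lem:label} by $\cO(m/N)$, since the cells have length $\cO(m/N)$ and at most $3m$ of them contain a jump. Thus
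\[
|\Phi(s,\bxi)|\ge\frac2\pi+\frac1{20m}-\cO\Bigl(\frac1{m^2}+\frac mN\Bigr),
\]
which gives the gain when $m_0$ and $C_0$ are large.

For arbitrary $\bxi$, dropping $\beta_r$ from \eqref{eq:double} shows that
\[
|\Phi|=A_N\Bigl(\frac{\sigma-\xi_2}N\Bigr)\Bigl|\frac1N\sum_{r<N'}e\Bigl(\sigma J_r-\frac{\xi_1r}N\Bigr)\Bigr|+\cO\Bigl(\frac1m\Bigr).
\]
Both factors are at most one. At a peak, both are therefore at least $1/2$ when $m_0$ is large. The first gives $|\xi_2|\le L/m+1$ by \eqref{eq:af}. In the second, each constant run is a geometric sum of modulus at most $N/(2|\xi_1|)$, so $|\xi_1|\le7m$.
\end{proof}

Finally, let $x=\min\{\sqrt{L/C_0},\,1/(40\delta)\}$, with $1/0=\infty$. Then $x+L/x=\cO(\sqrt L+\delta L)$. If $x<m_0+2$, row sampling has $g=1$ and $D=L\le(m_0+2)L/x$. Otherwise, let $m$ be the largest even integer not exceeding $x$. Then $m\ge\max\{m_0,x/2\}$ and $C_0m^2\le L\le N$. Lemma~\ref{lem:super} gives $g\ge2/\pi+\delta\ge\gamma$ and $D\le7x+2L/x$. This proves the upper bound. \qed

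\end{document}
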